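# MATCHING A KERNEL DENSITY ESTIMATOR BY AN ORTHOGONAL SERIES, WITH A SHARP CRITERION ON THE HALF LINE

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a kernel method on a doubling metric measure space, with a kernel which decreases rapidly, is Hölder continuous and reproduces constants. We construct an orthogonal series estimator with the same type of decay and the same variance bound. For every density, its local bias is at most a constant times the sum of the kernel's biases along a geometric sequence of smaller bandwidths, plus a rapidly decreasing remainder. If the kernel is symmetric and of infinite order, a second construction gives a series whose bias has exactly the same polynomial rates as the kernel's.

On the half line we obtain a single series which attains the optimal rate of partial mean integrated square error for every integer Sobolev order, without boundary or moment conditions. For suitably regular $\omega$, a series free of boundary bias of all orders can decay like $e^{-c\omega}$ if and only if $\int_1^\infty\omega(t)t^{-3/2}dt<\infty$.

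*AMS subject classification:* Primary 62G07; secondary 42C40.
*Key words:* Boundary bias, density estimate, kernel, moment problem, orthogonal series.

## 1. Introduction and summary

Hall [10] examined whether orthogonal series can compete with kernels when a density $f$ is supported on $(0,\infty)$. Each of his series is held back by the origin. The mean integrated square error is of order $n^{-1/2}$ for the odd Hermite series if $f(0)\ne0$, and of order $n^{-3/4}$ for the even series if $f'(0)\ne0$. For a Laguerre series of nonzero index it can be of order $n^{-2/3}$. He also considered the partial error

$$J_n(a,b)=\int_a^b \mathrm E\,[\hat f_n(x)-f(x)]^2dx ,$$

and obtained the rate $n^{-4/5}$ for $0<a<b<\infty$, under stronger assumptions than a kernel estimator requires.

Are these losses due to the particular series, or to orthogonality itself? A kernel can be designed separately for each point and each bandwidth, so it is easily fitted to a boundary. The partial sums of an orthogonal series must be nested projections, which is a much more rigid requirement.

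Later work gives partial answers. Laguerre and Hermite series attain the usual global rates on their own Sobolev classes, which restrict the tails of the density (Comte and Genon-Catalot [6]). Boundary-corrected wavelets remove the bias on an interval up to a finite order fixed in advance (Cohen, Daubechies and Vial [4], Han and Michelle [11]). Meyer's wavelets [18] have infinite order but are built on the whole line. On general doubling spaces, Auscher and Hytönen [1] constructed localized orthonormal bases with one vanishing moment. The systems of infinite order obtained from a heat kernel by Coulhon, Kerkyacharian and Petrushev [7] are redundant frames. Coifman and Maggioni [5] orthogonalize the powers of a diffusion operator to a prescribed numerical precision.

We show that, for a wide class of kernels, orthogonality costs nothing in the rate of convergence. In Section 2 we start from any rapidly decreasing, Hölder continuous kernel which reproduces constants, on any doubling space. We construct an orthonormal basis which inherits its decay, its variance bound and, density by density, its rates of bias. No translation invariance, polynomial structure or differential operator is assumed.

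In Section 3 we return to the half line. Subject to mild regularity of the decay profile, we determine exactly how well localized a series without boundary bias can be. Decay like $\exp(-t^\kappa)$ is possible precisely when $\kappa<1/2$, whereas on the whole line every $\kappa<1$ is possible (Dziubański and Hernández [9]). One such series attains the optimal rate for all integer Sobolev orders. For analytic and Gevrey densities it is optimal at the origin to within an arbitrarily small power of $\log n$.

In Section 4 we treat symmetric kernels of infinite order by a different method, which preserves smoothness as well as accuracy. The bias of the resulting series is $O(h^s)$ if and only if that of the kernel is, along dyadic bandwidths and for all $s>0$ at once.

Our comparisons hold up to constant factors, and we do not study the choice of the truncation point from the data. The first construction develops the average-interpolating refinement of Donoho [8] and Harten [12]. Orthonormalization by a localized inverse square root is standard (Jaffard [15], Meyer [18]). The second construction was suggested by the rapid decay of the eigenfunctions of a Wannier–Stark ladder, and it uses the regrouping device of the Cotlar–Stein lemma.

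## 2. Estimation by the series attached to a kernel

Let $(\Omega,\rho)$ be a metric space with a Borel measure $\mu$, and let $v(x,r)$ be the measure of the open ball with centre $x$ and radius $r$. We assume the doubling condition $0<v(x,2r)\le Cv(x,r)<\infty$. It implies that, for some $d$,

$$v(y,tr)\le C\,[t+\rho(x,y)/r]^d\,v(x,r),\qquad t\ge1. \tag{2.1}$$

Densities are taken with respect to $\mu$. An unmarked norm is the norm of $L^2(\mu)$, or the operator norm on that space. We call a function *tempered* if it is integrable against $[1+\rho(\cdot,x_0)]^{-N}$ for some $N$.

An *envelope* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/\log t\to\infty$. Put

$$k_h(x,y)=v(x,h)^{-1}\exp\{-c\,\omega(\rho(x,y)/h)\}.$$

The positive constants $C$ and $c$ may change from line to line, but they never depend on the scale $h$. An integral operator $S$ is *local at scale $h$* if $|S(x,y)|\le Ck_h(x,y)$. It is *regular* if in addition, for a fixed $\eta\in(0,1]$,

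$$|S(x,y)-S(x',y)|\le C[\rho(x,x')/h]^\eta k_h(x,y)\qquad\text{whenever }\rho(x,x')\le h.$$

The following facts are immediate from (2.1) and the subadditivity of $\omega$. Local operators are bounded on every $L^p$, and their adjoints are local. Changing $h$ by a constant factor affects only the constants. A product of two local operators is local at the larger of the two scales. It is regular if the scales are comparable and the left factor is regular.

A *kernel method* is a family of real operators $K_h$, $0<h\le1$, such that $K_h$ is regular at scale $h$ and $K_h1=1$. Given an independent sample $X_1,\dots,X_n$ from $f$, the estimator is $n^{-1}\sum_iK_h(x,X_i)$, and its bias is $K_hf-f$. Examples include reflection and the usual boundary corrections of a smooth compactly supported kernel, as well as rapidly decreasing flat-top kernels.

Given an orthonormal basis $\{\psi_\lambda\}$ whose elements are assigned levels $j(\lambda)\ge0$, define

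$$\hat f_n(x;j)=\sum_{j(\lambda)\le j}\hat a_\lambda\psi_\lambda(x),\qquad \hat a_\lambda=n^{-1}\sum_{i=1}^n\psi_\lambda(X_i).$$

Its mean is $P_jf$, where $P_j(x,y)=\sum_{j(\lambda)\le j}\psi_\lambda(x)\psi_\lambda(y)$. For the bases below these sums are finite when $\Omega$ is bounded, and absolutely convergent in general.

**THEOREM 1.** *Let $\{K_h\}$ be a kernel method with envelope $\omega$. There exist $\delta\in(0,1)$ and an orthonormal basis $\{\psi_\lambda\}$ of $L^2(\mu)$, consisting of continuous functions, such that the following statements hold with $h_j=\delta^j$.*

(i) *Each $\lambda$ of level $j$ has a location $x_\lambda$. A ball of radius $h_j$ contains the locations of at most $C$ indices of level $j$, and*

$$|\psi_\lambda(x)|\le Cv(x_\lambda,h_j)^{-1/2}\exp\{-c\,\omega(\rho(x,x_\lambda)/h_j)\}.$$

(ii) *$P_j$ is local at scale $h_j$. Consequently*

$$\operatorname{var}\hat f_n(x;j)\le \frac{C}{n\,v(x,h_j)}\int k_{h_j}(x,y)f(y)\,d\mu(y).$$

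(iii) *Let $Y$ be a Borel set and $a\ge h_j$. Put $Y^a=\{x:\rho(x,Y)<a\}$ and $v_0=\inf_{x\in Y}v(x,a)$. For every density $f$ and every $1\le p\le\infty$,*

$$\|P_jf-f\|_{L^p(Y)}\le C\sum_{l\ge j}\|K_{h_l}f-f\|_{L^p(Y^a)}+Cv_0^{1/p-1}e^{-c\,\omega(a/h_j)} .$$

*The last term may be omitted if $Y=\Omega$. The constants do not depend on $f$, $Y$, $a$, $j$ or $p$.*

(iv) *If $g$ is tempered and $K_hg=g$ for all $h\le h_j$, then $P_jg=g$.*

The bound in (ii) is the usual variance bound for the kernel estimator. By (iii), if the bias of the kernel is $O(h^s)$ on a fixed neighbourhood $Y^a$ of a bounded set $Y$, then the bias of the series is $O(h_j^s)$ on $Y$, however irregular $f$ may be elsewhere. By (iv), exact unbiasedness is also inherited. The basis depends only on the kernel method.

**PROOF OF THEOREM 1.** We use three lemmas.

**LEMMA 1.** *Let all the operators below have the same scale $h$.*

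(a) *If $Z$ is local, $\|Z\|\le\theta<1$ and $|a_m|\le1$, then $\sum_{m\ge1}a_mZ^m$ is local.*

(b) *Let $D$ be a local orthogonal projection, and let $S=SD$ be local with $\|Sg\|\ge c\|Dg\|$ for all $g$. Then there is a local operator $U=UD$ which maps the range of $D$ isometrically onto the range of $S$.*

**PROOF.** Fix $y$ and put

$$e(x)=v(y,h)^{-1}\exp\{-c_1\omega(\rho(x,y)/h)\}. \tag{2.2}$$

For small $c_1$ we have $|Z(\cdot,y)|\le Ce$ and $\int|Z(x,z)|e(z)\,d\mu(z)\le Ce(x)$. Hence $|Z^m(x,y)|\le C^me(x)$. For $m\ge2$, Schwarz's inequality also gives

$$|Z^m(x,y)|\le C\theta^{m-2}[v(x,h)v(y,h)]^{-1/2}.$$

Take the geometric mean of these two bounds with weights $\alpha$ and $1-\alpha$, where $\alpha>0$ is so small that $C^\alpha\theta^{1-\alpha}<1$. Summing over $m$ and using (2.1) proves (a).

For (b), let $\Lambda$ be a constant exceeding $\|S\|^2$ and put $Z=D-S^*S/\Lambda$. Then $\|Z\|\le1-c^2/\Lambda$, and $U=\Lambda^{-1/2}S(I-Z)^{-1/2}$ has the required properties. $\square$

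We need the partitions of Hytönen and Kairema [13], Theorem 2.2. For any $\varepsilon>0$ and $\delta\le1/12$ there are nested Borel partitions $\mathcal D_j$, $j\ge0$, of $\Omega$ with the following property. Each cell $\Gamma\in\mathcal D_j$ contains the ball of radius $\varepsilon\delta^j/3$ about some point $z_\Gamma$, and lies in the concentric ball of radius $2\varepsilon\delta^j$.

Let $M_j$ denote averaging over the cells of $\mathcal D_j$, and put $D_j=M_j-M_{j-1}$. Operators with a negative level index are zero. The range of $D_j$ has an orthonormal basis of Haar functions $\chi_\lambda$. Each is supported in a single cell of $\mathcal D_{j-1}$ (of $\mathcal D_0$ if $j=0$), and there are boundedly many to a cell. We take $x_\lambda$ to be the centre of that cell.

The next lemma recovers a function from its cell averages as accurately as the kernel would recover it.

**LEMMA 2.** *There is an $\varepsilon>0$ such that, for every $\delta\le1/12$, there exist operators $R_j$, regular at scale $h_j$, and $S_j$, local at scale $h_j$, satisfying*

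$$M_jR_j=M_j,\qquad R_jM_j=R_j,\qquad I-R_j=(I+S_j)(I-K_{h_j}). \tag{2.3}$$

*The constants do not depend on $\delta$.*

**PROOF.** We omit the index $j$ and write $r=\varepsilon h$. Let $G(x,y)$ be proportional to $(r-\rho(x,y))_+$, normalized so that $G1=1$. On each cell $\Gamma$ let $\beta$ be the multiple of $(r/6-\rho(\cdot,z_\Gamma))_+$ with average one. Define

$$L=GM+\beta M(I-G)M .$$

Then $ML=M$, $LM=L$ and $L1=1$. The kernel of $L$ vanishes for $\rho(x,y)>9r$, is bounded by $C/v(x,r)$, and is Lipschitz in $x$ at scale $r$. The constants here depend only on the doubling constant.

Put $Z=(I-L)K_h$. If $9\varepsilon\le1$, then

$$|Z(x,y)|=\Big|\int L(x,z)[K_h(x,y)-K_h(z,y)]\,d\mu(z)\Big|\le C\varepsilon^\eta k_h(x,y).$$

Fix $\varepsilon$ so that $\|Z\|\le1/2$, and let $R=(I-Z)^{-1}L$. By Lemma 1, $R$ is local. Since $R=L+ZR$, and $L$ and $Z$ are regular, $R$ is regular. We have $MZ=0$, so $MR=ML=M$. Clearly $RM=R$. Finally,

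$$I-R=(I-Z)^{-1}(I-Z-L)=(I-Z)^{-1}(I-L)(I-K_h).\qquad\square$$

In particular $R_j1=1$. The ranges of the $R_j$ need not be nested, and we correct this by iteration.

**LEMMA 3.** *If $\delta$ is small enough, the kernel of $R_lR_{l-1}\cdots R_j$ is bounded by $Ck_{h_j}$ uniformly in $l\ge j$. As $l\to\infty$ it converges to a kernel $Q_j(x,y)$ which is continuous in $x$.*

**PROOF.** Fix $j$ and $y$, and define $e$ by (2.2) with $h=h_j$ and $c_1$ small. For $l\ge j$ we have $e(z)\le e(x)\exp\{c_1\omega(\rho(x,z)/h_l)\}$. Put

$$[g]_l=\sup_{x\ne x'}\frac{|g(x)-g(x')|}{[\rho(x,x')/h_l]^\eta\,[e(x)+e(x')]} .$$

Write $R=R_{l+1}$. Since $R1=1$,

$$|Rg(x)-g(x)|\le\int|R(x,z)|\,|g(z)-g(x)|\,d\mu(z)\le C\delta^\eta[g]_l\,e(x). \tag{2.4}$$

If $\rho(x,x')\le h_{l+1}$, then in the same way

$$|Rg(x)-Rg(x')|\le\int|R(x,z)-R(x',z)|\,|g(z)-g(x)|\,d\mu(z)\le C\Big[\frac{\rho(x,x')}{h_{l+1}}\Big]^\eta\delta^\eta[g]_l\,e(x).$$

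If $\rho(x,x')>h_{l+1}$, we apply (2.4) at $x$ and at $x'$, together with the definition of $[g]_l$. The two cases give

$$[R_{l+1}g]_{l+1}\le C_1\delta^\eta[g]_l,$$

where $C_1$ does not depend on $\delta$. Choose $\delta$ so that $C_1\delta^\eta\le1/2$.

Let $g_j=R_j(\cdot,y)$ and $g_{l+1}=R_{l+1}g_l$. By regularity, $|g_j|\le Ce$ and $[g_j]_j\le C$. Hence $[g_l]_l\le C2^{j-l}$, and (2.4) gives $|g_{l+1}-g_l|\le C2^{j-l}e$. $\square$

We now complete the proof of the theorem. Since $M_jR_l=M_j$ for $l\ge j$, passage to the limit gives

$$Q_j=Q_{j+1}R_j,\qquad M_jQ_j=M_j,\qquad Q_jM_j=Q_j,\qquad Q_j1=1 .$$

Thus $Q_j$ is idempotent, the ranges $V_j=Q_jL^2$ increase with $j$, and $Q_{j-1}Q_j=Q_{j-1}$.

The $Q_j$ are uniformly bounded on $L^2$ and on each of the weighted $L^1$ spaces which define tempered functions. In each of these spaces $Q_jg\to g$ when $g$ is Lipschitz with bounded support. By density the same holds for all $g$. In particular $\bigcup V_j$ is dense in $L^2$.

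We have $\|Q_jg\|\ge\|M_jQ_jg\|=\|M_jg\|$. Lemma 1(b), with $S=Q_j$ and $D=M_j$, therefore shows that the orthogonal projection $P_j=UU^*$ onto $V_j$ is local.

Next let $S=(I-P_{j-1})Q_jD_j$. If $g\in V_j$, then $g'=g-Q_{j-1}g$ lies in $V_j$ and $M_{j-1}g'=0$, so that $g'=Q_jD_jg'$. It follows that $S$ has range $V_j\ominus V_{j-1}$. Moreover

$$M_j(I-Q_{j-1})S=D_j,$$

so $\|Sg\|\ge c\|D_jg\|$. Lemma 1(b) provides a local isometry $U_j$ from the range of $D_j$ onto $V_j\ominus V_{j-1}$. The functions $\psi_\lambda=U_j\chi_\lambda$ form an orthonormal basis of $L^2$, and they are continuous because $\psi_\lambda=Q_j\psi_\lambda$. This proves (i) and (ii).

For tempered $f$, put $u=f-Q_jf$. Then $f-P_jf=u-P_ju$, and by (2.3)

$$u=\sum_{l\ge j}Q_{l+1}(I-R_l)f=\sum_{l\ge j}Q_{l+1}(I+S_l)(f-K_{h_l}f). \tag{2.5}$$

This proves (iv), and also (iii) when $Y=\Omega$.

For general $Y$, let $S$ be local at scale $h\le a$ and let $Y'\subset Y^{a/2}$. Split the kernel of $S$ at $\rho(x,y)=a/2$. By (2.1), the far part maps $L^1$ to $L^1(Y')$ with norm at most $Ce^{-c\omega(a/h)}$, and to $L^\infty(Y')$ with norm at most $Cv_0^{-1}e^{-c\omega(a/h)}$. Hence

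$$\|Sg\|_{L^p(Y')}\le C\|g\|_{L^p((Y')^{a/2})}+Cv_0^{1/p-1}e^{-c\omega(a/h)}\|g\|_1 .$$

Apply this to $P_ju$ with $Y'=Y$, and to each term of (2.5) with $Y'=Y^{a/2}$. The $L^1$ norms of $u$ and of $f-K_{h_l}f$ are bounded, and

$$\sum_{l\ge j}e^{-c\omega(a/h_l)}\le Ce^{-c\omega(a/h_j)/2}.$$

Statement (iii) follows. $\square$

## 3. Estimation on the half line

Let $\Omega=[0,\infty)$, with the usual distance and Lebesgue measure. If a local projection reproduces all polynomials, then it has no boundary bias of any finite order. We first determine when such projections exist.

**THEOREM 2.** *Let $\omega$ be an envelope such that $\omega(e^s)$ is convex in $s$. The following statements are equivalent.*

(a) $\displaystyle\int_1^\infty\omega(t)\,t^{-3/2}dt<\infty$.

(b) *There is an orthonormal basis of continuous functions satisfying* (i) *and* (ii) *of Theorem 1, for which every $P_j$ reproduces all polynomials.*

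(c) *There are numbers $h_j\to0$ and functions $s_j$, with $|s_j(y)|\le Ch_j^{-1}e^{-c\omega(y/h_j)}$, such that the estimator $n^{-1}\sum_i s_j(X_i)$ of $f(0)$ has bias $O(h_j^N)$ for every $N$ and every compactly supported density $f\in C^\infty[0,\infty)$.*

Thus the obstruction is the same for orthogonal series as for arbitrary linear estimators. In particular, compactly supported or exponentially decreasing boundary wavelets are necessarily of finite order.

Now fix the envelope

$$\omega(t)=\sum_{i\ge3}2^{-i}t^{1/2-1/i}.$$

It satisfies (a), and it eventually exceeds $t^\kappa$ for every $\kappa<1/2$. For $\sigma\ge1$, let $\mathcal G_\sigma$ be the class of densities such that $|f^{(r)}|\le2(r!)^\sigma$ on $[0,\infty)$ for all $r\ge0$.

**THEOREM 3.** *For this envelope, the basis in Theorem 2(b) can be chosen to have both of the following properties.*

(a) *Let $r\ge1$ be an integer and $0\le a<b\le\infty$. Suppose that, for some $\epsilon>0$, the density $f$ belongs to the Sobolev space $W_2^r$ of the interval $(a-\epsilon,b+\epsilon)\cap(0,\infty)$. Then*

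$$\int_a^b\mathrm E\,[\hat f_n(x;j)-f(x)]^2dx=O\big((nh_j)^{-1}+h_j^{2r}\big).$$

(b) *For every $\sigma\ge1$ and $\epsilon>0$ there is a choice $j=j(n)$ for which*

$$\sup_{f\in\mathcal G_\sigma}\ \sup_{x\ge0}\ \mathrm E\,[\hat f_n(x;j)-f(x)]^2=O\big(n^{-1}(\log n)^{\sigma+1+\epsilon}\big).$$

*Moreover, for large $n$ every estimator of $f(0)$ has maximum mean square error over $\mathcal G_\sigma$ at least $c\,n^{-1}(\log n)^{\sigma+1}$.*

Taking $h_j$ of order $n^{-1/(2r+1)}$ in (a) gives $n^{-2r/(2r+1)}$, which is the minimax rate (Bretagnolle and Huber [2]). The choice $r=2$, $a=0$, $b=\infty$ gives Hall's rate $n^{-4/5}$ on the entire half line, with two square integrable derivatives and no condition on moments or on $f(0)$ and $f'(0)$. If $a>0$, the density may have any integrable singularity at the origin.

**PROOF OF THEOREM 2.** Assume (a). We construct a one-sided kernel of infinite order, by a variant of the device in Stein [19], Chapter VI.

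Condition (a) says that $\int\omega(t^2)(1+t^2)^{-1}dt<\infty$. There is therefore a bounded outer function $F$ in the upper half plane with $|F(t)|=e^{-\omega(t^2)}$ on the real axis. For a real polynomial $q$, the function $q(1+z^2)F(z)$ has polynomial growth and bounded boundary values, so it is bounded. Poisson's formula at $z=i$ gives

$$q(0)=\int_{-\infty}^\infty q(1+t^2)\,\operatorname{Re}\frac{F(t)}{F(i)}\,\frac{dt}{\pi(1+t^2)} .$$

Hence there is a signed measure $\nu$ on $[1,\infty)$ such that $\int q\,d\nu=q(0)$ for all $q$ and $\int e^{\omega}d|\nu|<\infty$.

Let $\varphi$ be a smooth probability density supported in $[1/2,1]$, and put

$$K(x)=\int u^{-1}\varphi(x/u)\,d\nu(u).$$

Then $K$ is smooth on the real line and vanishes for $x\le1/2$. Furthermore $\int qK=q(0)$ for every polynomial $q$, and $|K^{(r)}(x)|\le C_re^{-\omega(x)}$ for $x\ge0$. Consequently

$$K_h(x,y)=h^{-1}K((y-x)/h) \tag{3.1}$$

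is a kernel method on $[0,\infty)$ which reproduces all polynomials. Theorem 1 now gives (b).

If (b) holds, take $s_j=P_j(0,\cdot)$. Taylor's formula at the origin gives (c).

Assume (c). The functions $g_j(u)=h_js_j(h_ju)$ are bounded by $Ce^{-c\omega(u)}$. Let $\chi\ge0$ be smooth, compactly supported and equal to one near the origin. Applying (c) to the density proportional to $x^m\chi(x)$, we see that $\int u^mg_j(u)\,du$ tends to one for $m=0$ and to zero for $m\ge1$. A weak-star limit point $g$ of the $g_j$ therefore satisfies

$$|g|\le Ce^{-c\omega},\qquad\int_0^\infty g(u)\,du=1,\qquad\int_0^\infty u^mg(u)\,du=0\quad(m\ge1).$$

The even function $|t|^3g(t^2)$ is then nonzero, and all its moments vanish.

We appeal to a classical theorem on weighted approximation (Koosis [17], Chapter VI). Let $W\ge1$ be even and continuous and grow faster than every power. Suppose that $\log W(t)$ is convex in $\log t$ for $t>0$, and that $\int\log W(t)\,(1+t^2)^{-1}dt=\infty$. Then a signed measure which integrates $W$ absolutely, and all of whose moments vanish, is zero.

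If (a) failed, we could apply this theorem with $W(t)=\exp\{c\,\omega(t^2)/2\}$ and reach a contradiction. $\square$

**PROOF OF THEOREM 3.** We use the basis attached to (3.1).

For (a), let $g\in W_2^r(\mathbb R)$ agree with $f$ on the given interval. Taylor's formula and Minkowski's inequality give $\|K_hg-g\|\le Ch^r$. Put $Y=(a,b)$. On $Y^{\epsilon/2}$, the function $K_h(f-g)$ involves only the values $K(u)$ with $u\ge\epsilon/2h$. Since $f\in L^1$ and $g\in L^2$, Young's inequality shows that its $L^2$ norm there is $O(h^N)$ for every $N$. By Theorem 1(iii), the integrated squared bias on $Y$ is $O(h_j^{2r})$. By Theorem 1(ii), the integrated variance is at most $C/nh_j$.

For (b), choose $\kappa<1/2$ so that $\tau=\sigma-1+1/\kappa$ equals $\sigma+1+\epsilon$. For $f\in\mathcal G_\sigma$ and every $r\ge1$,

$$\|K_hf-f\|_\infty\le2(r!)^{\sigma-1}h^r\int u^r|K(u)|\,du\le C^{r+1}(r!)^\tau h^r .$$

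Minimizing over $r$ gives the bound $C\exp(-ch^{-1/\tau})$. By Theorem 1(iii) and continuity, a bound of the same form holds for the bias of the series at every point. The variance is at most $C/nh_j$. It remains to take $h_j^{-1}$ comparable with a large multiple of $(\log n)^\tau$.

For the lower bound we compare two densities (see Ibragimov [14] for related results on analytic functions). Let $\ell_i$ be the orthonormal Legendre polynomials on $[0,1]$, and put $q=\sum_{i=1}^m\ell_i(1)\ell_i$. Then

$$\int_0^1q=0,\qquad q(1)=\int_0^1q^2=m^2+2m,$$

and the absolute values of the coefficients of $q$ sum to at most $C^m$. Set $\gamma=(m+1)^{\sigma-1}$ and $\zeta=[\gamma/(nq(1))]^{1/2}$, and define

$$f_0(x)=e^{-x},\qquad f_1(x)=f_0(x)+\zeta\,q(e^{-\gamma x})e^{-\gamma x}.$$

The $r$th derivative of $f_1-f_0$ is bounded by

$$\zeta C^m(m+1)^{\sigma r}e^{-x}\le\zeta C^me^{\sigma(m+1)}(r!)^\sigma e^{-x}.$$

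Take $m=\lfloor c\log n\rfloor$ with $c$ small. For large $n$, both $f_0$ and $f_1$ are then densities in $\mathcal G_\sigma$. Moreover

$$\int_0^\infty\frac{(f_1-f_0)^2}{f_0}\le\frac{\zeta^2q(1)}{\gamma}=\frac1n,\qquad [f_1(0)-f_0(0)]^2=\frac{\gamma\, q(1)}{n}\ge\frac{c(\log n)^{\sigma+1}}{n}.$$

Le Cam's two-point inequality completes the proof. $\square$

## 4. Estimation by smooth series

The basis of Theorem 1 inherits the accuracy of the kernel, but it need not inherit its smoothness, and the comparison of biases goes in only one direction. We now obtain a comparison in both directions.

Write $T_j=K_{2^{-j}}$ for $j\ge0$, put $\Theta_j=T_j-T_{j-1}$, and let

$$w_j(x,y)=v(x,2^{-j})^{-1}[1+2^j\rho(x,y)]^{-N}.$$

In this section every bound involving $N$ is asserted for all $N$, with a constant depending on $N$. We write $|S|$ for the absolute value of the kernel of $S$. A kernel method has *infinite order* if its coarse kernels are almost reproduced by its fine ones, in the sense that

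$$|(I-T_l)T_j|\le C2^{-N(l-j)}w_j,\qquad l\ge j\ge0. \tag{4.1}$$

**THEOREM 4.** *Let $\{K_h\}$ be a symmetric kernel method of infinite order. There is an orthonormal basis of continuous functions which satisfies* (i) *and* (ii) *of Theorem 1, with $\delta=1/2$ and some envelope, and for which the projections $\Pi_j=P_j-P_{j-1}$ satisfy*

$$|\Theta_i\Pi_j|\le C2^{-N|i-j|}w_j,\qquad i,j\ge0. \tag{4.2}$$

*For every $s>0$, $1\le p\le\infty$ and $f\in L^2\cap L^p$,*

$$\|P_jf-f\|_p=O(2^{-js})\quad\text{if and only if}\quad\|T_jf-f\|_p=O(2^{-js}). \tag{4.3}$$

On the half line we may apply the theorem to $I-(I-K_h)^*(I-K_h)$, with $K_h$ as in (3.1). This kernel is symmetric and smooth and reproduces all polynomials, so (4.1) follows from Taylor's formula.

The resulting basis is infinitely differentiable up to the origin. To see this, write $\psi_\lambda=\sum_ig_i$ with $g_i=\Theta_i\psi_\lambda$. We bound $g_i$ by (4.2), and note that $|g_i^{(2r)}|\le C2^{2ir+j/2}$. The Landau–Kolmogorov inequality on intervals of length $2^{-j}$, followed by summation over $i$, gives

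$$|\psi_\lambda^{(r)}(x)|\le C_{r,N}\,2^{j(r+1/2)}(1+2^j|x-x_\lambda|)^{-N}.$$

Unlike Theorem 1, Theorem 4 does not preserve a prescribed envelope. We leave open whether infinite smoothness can be combined with every envelope allowed by Theorem 2.

**PROOF OF THEOREM 4.** We perturb the operator which multiplies each Haar function by its level, and take the spectral projections of the perturbed operator.

Construct the partitions of Section 2 with $\varepsilon=1$ and ratio $1/16$, and now let $\mathcal D_j$ denote generation $\lfloor j/4\rfloor$. Define $M_j$ and $D_j$ accordingly. Some of the $D_j$ are zero.

The cells have small boundaries (Christ [3]). That is, for some $\theta>0$,

$$\mu\{x\in\Gamma:\rho(x,\Omega\setminus\Gamma)\le t2^{-j}\}\le Ct^\theta\mu(\Gamma),\qquad\Gamma\in\mathcal D_j,\quad t>0 .$$

Indeed, the child which contains the centre of a cell of generation $k$ carries a fixed fraction of its measure, and lies at distance at least $16^{-k}/12$ from its complement. Points near the boundary must avoid this child in each of many successive generations.

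After decreasing $\theta$, we have

$$\|(I-T_l)M_j\|+\|(I-M_l)T_j\|\le C2^{-\theta(l-j)},\qquad l\ge j. \tag{4.4}$$

The second term is bounded by the regularity of $T_j$. For the first, let $g=M_jg$, and let $\Gamma(x)$ be the cell containing $x$. Since $T_l$ is symmetric and $T_l1=1$,

$$\|(I-T_l)g\|^2\le C\iint|T_l(x,y)|\,|g(x)-g(y)|^2\,d\mu\,d\mu\le C\int\frac{|g(x)|^2\,d\mu(x)}{1+2^l\rho(x,\Omega\setminus\Gamma(x))}.$$

Now use the small boundary estimate with $t=2^{-(l-j)/2}$.

For an integer $\ell\ge1$, define

$$A_j=(I-T_{j-\ell})(I-T_{j+\ell}M_jT_{j+\ell})(I-T_{j-\ell}),\qquad B_j=I-A_j,\qquad F_j=M_j-B_j .$$

These operators are self-adjoint. When $B_j$ is expanded, every term begins with $T_{j-\ell}$ or $T_{j+\ell}$.

**LEMMA 4.** *If $\ell$ is large enough, then for every $i\ge0$ the series $\sum_{j\ge i}F_j$ converges strongly and has norm at most $1/8$.*

**PROOF.** The constants in this proof do not depend on $\ell$. By (4.4), $\|F_j\|\le C2^{-\theta\ell}$. If $l>j+\ell$ then $F_jD_l=-B_jD_l$, and if $l<j-\ell$ then $F_jD_l=A_jD_l$. In either case (4.4) gives $\|F_jD_l\|\le C2^{-\theta(|l-j|-\ell)}$. Thus, for all $l$,

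$$\|F_jD_l\|\le C2^{-\theta(\ell+|l-j|)/3}.$$

By self-adjointness,

$$\|D_kF_jD_l\|\le C2^{-\theta\ell/3}\,2^{-\theta(|k-j|+|l-j|)/6}.$$

Hence $|\langle F_jg,g'\rangle|\le C2^{-\theta\ell/3}\alpha_j(g)\alpha_j(g')$, where $\alpha_j(g)=\sum_l2^{-\theta|l-j|/6}\|D_lg\|$. The lemma follows because $\sum_j\alpha_j(g)^2\le C\|g\|^2$. $\square$

Fix such an $\ell$. Let $H_0=\sum_jjD_j=\sum_j(I-M_j)$, and define

$$H=H_0+\sum_{j\ge0}F_j=\sum_{j\ge0}A_j .$$

Then $H$ is self-adjoint, and its domain consists of those $g$ for which $\sum A_jg$ converges. Its spectrum lies within $1/8$ of the nonnegative integers. Let $\Pi_j$ be its spectral projection for $[j-1/8,j+1/8]$. These projections are mutually orthogonal and sum to $I$. Integrating the resolvent identity around $|z-j|=1/2$ gives

$$\|\Pi_j-D_j\|\le1/3. \tag{4.5}$$

Call a sequence of operators $(S_j)$ *smooth* if $|S_j|\le Cw_j$ and $|(I-T_l)S_j|\le C2^{-N(l-j)}w_j$ for $l\ge j$. Smoothness is preserved by sums, by fixed shifts of the index, and by multiplication on the right by operators local at scale $2^{-j}$. By (4.1), the sequences $\Theta_j$, $B_j$ and $\Delta_j=B_j-B_{j-1}$ are therefore smooth.

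For $l\ge1$ we have $\Delta_l=A_{l-1}-A_l$, and $A_l$ has the right factor $I-T_{l-\ell}$. Likewise $\Theta_l=(I-T_{l-1})-(I-T_l)$. Taking adjoints when $l<i$, we obtain

$$|\Delta_l\Delta_i|+|\Delta_l\Theta_i|\le C2^{-N|l-i|}w_{\min(i,l)}. \tag{4.6}$$

Also $\sum_l\Delta_l=I$ strongly, and so $A_j=\sum_{l>j}\Delta_l$. It follows that $Hg=\sum_ll\Delta_lg$ whenever this series converges absolutely.

The perturbation in Lemma 4 is small in only one norm. The next lemma shows that the linear growth of the eigenvalues nevertheless yields estimates of every order.

**LEMMA 5.** *If $\|\Delta_lg\|\le2^{-(2N+2)|l-i|}$ for all $l$, then $\|\Pi_jg\|\le C_N2^{-N|j-i|}$ for all $j$.*

**PROOF.** For a finite, possibly empty, sequence $\mathbf l=(l_1,\dots,l_k)$ of levels, put $l_0=i$ and $g_{\mathbf l}=\Delta_{l_k}\cdots\Delta_{l_1}g$. Group the factors in adjacent pairs in the two possible ways, apply (4.6), and take the geometric mean of the two bounds. Since $\|g\|\le3$, this gives

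$$\|g_{\mathbf l}\|\le\gamma_{\mathbf l}:=3C_1^k\prod_{r=1}^k2^{-(N+1)|l_r-l_{r-1}|},$$

where $C_1$ does not depend on $k$.

For $t\ge1$ let $\pi(l)=\min(2^{N|l-j|},t)$, so that $\pi(l)\le2^{N|l-m|}\pi(m)$. Define

$$\Lambda=\sup_{\mathbf l}\ \pi(l_k)\,\|\Pi_jg_{\mathbf l}\|/\gamma_{\mathbf l},$$

which is at most $t$. Choose an integer $m_0\ge8C_1$. If $|l_k-j|\le m_0$, the ratio in this supremum is at most $2^{Nm_0}$. Otherwise the spectral theorem gives

$$m_0\|\Pi_jg_{\mathbf l}\|\le\|\Pi_j(H-l_k)g_{\mathbf l}\|\le\sum_m|m-l_k|\,\|\Pi_jg_{(\mathbf l,m)}\| ,$$

and the ratio is at most

$$m_0^{-1}C_1\Lambda\sum_m|m-l_k|\,2^{-|m-l_k|}\le4C_1\Lambda/m_0\le\Lambda/2 .$$

Therefore $\Lambda\le2^{Nm_0}$. Take the empty sequence and let $t\to\infty$. $\square$

In particular, (4.6) gives $\|\Delta_i\Pi_j\|\le C2^{-N|i-j|}$. We turn to localization in space.

**LEMMA 6.** *For Borel sets $Y$ and $Y'$ at distance at least $a$ apart, $\|1_{Y'}\Pi_j1_Y\|\le C(1+2^ja)^{-N}$.*

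**PROOF.** We may assume that $t=2^ja\ge4$. Let $m=\min(j,\lfloor\frac12\log_2t\rfloor)$ and $i_0=j-m$. Remove the coarse levels from $H$ by setting

$$H'=H+\sum_{i<i_0}B_i=i_0I+\sum_{i\ge i_0}A_i=\max(H_0,i_0)+\sum_{i\ge i_0}F_i .$$

By Lemma 4, the spectrum of $H'$ lies within $1/8$ of the integers. Let $\Pi'$ be its spectral projection near $j$.

If $m=j$, then $\Pi'=\Pi_j$. Otherwise $m\ge1$, and (4.5) holds for $\Pi'$ as well, so that $\|\Pi'-\Pi_j\|<1$. For orthogonal projections this implies $\|\Pi'-\Pi_j\|=\|(I-\Pi')\Pi_j\|$ (Kato [16], Theorem I.6.34). The resolvent identity now gives

$$\|\Pi'-\Pi_j\|\le C\|(H'-H)\Pi_j\|\le C\sum_{i<i_0}\sum_{l\le i}\|\Delta_l\Pi_j\|\le C2^{-Nm}\le Ct^{-N/2}.$$

Let $\phi=\min(\rho(\cdot,Y),a)$, and let $\partial$ denote commutation with multiplication by $\phi$. Since $\phi$ has Lipschitz constant one, $\|\partial^kB_i\|\le C_k2^{-ik}$. Hence multiplication by $\phi$ preserves the domain of $H'$, and $\|\partial^kH'\|\le C_k2^{-i_0k}$ for $k\ge1$. Using

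$$\partial(z-H')^{-1}=(z-H')^{-1}(\partial H')(z-H')^{-1},$$

Leibniz's rule and integration around $|z-j|=1/2$, we find that $\|\partial^N\Pi'\|\le C2^{-i_0N}$.

Finally, $\phi=0$ on $Y$ and $\phi=a$ on $Y'$, so $1_{Y'}(\partial^N\Pi')1_Y=a^N1_{Y'}\Pi'1_Y$. Therefore

$$\|1_{Y'}\Pi'1_Y\|\le C(2^{-m}t)^{-N}\le Ct^{-N/2}.$$

Since $N$ is arbitrary, the lemma follows. $\square$

*Kernel estimates.* The kernel of $\Theta_i\Pi_j\Theta_l$ is the continuous function $\langle\Pi_j\Theta_l(\cdot,y),\Theta_i(\cdot,x)\rangle$. Apart from the factor $C[v(x,2^{-i})v(y,2^{-l})]^{-1/2}$, it is bounded by each of

$$2^{-N(|i-j|+|l-j|)}\qquad\text{and}\qquad[1+2^{\min(i,j,l)}\rho(x,y)]^{-N}.$$

The first bound follows from (4.6) and Lemma 5, applied to both vectors. For the second, split each vector at distance $\rho(x,y)/3$ from its centre and apply Lemma 6 to the two near parts.

Take the geometric mean, with a much larger $N$ in the first bound, and use (2.1). The result is

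$$|\Theta_i\Pi_j\Theta_l|\le C2^{-N(|i-j|+|l-j|)}w_j .$$

Since $\sum_l\Theta_l=I$ strongly, summation over $l$ proves (4.2). Summation over $i$ then shows that $\Pi_j$ has a continuous kernel with $|\Pi_j|\le Cw_j$, and that

$$|T_l\Pi_j|\le C2^{-N(j-l)}w_j\quad(l\le j),\qquad|(I-T_l)\Pi_j|\le C2^{-N(l-j)}w_j\quad(l\ge j). \tag{4.7}$$

Put $P_j=\sum_{i\le j}\Pi_i$. The identity

$$P_j=T_j+\sum_{i\le j}(I-T_j)\Pi_i-\sum_{i>j}T_j\Pi_i,$$

together with (4.7) and (2.1), gives $|P_j|\le Cw_j$.

*The basis.* These bounds hold for every $N$. Hence $P_j$ and $\Pi_j$ are local for the envelope $\omega(t)=\sum_N\log(1+t/t_N)$, provided that $t_N$ increases quickly enough. By (4.5), $\Pi_jD_j$ maps the range of $D_j$ onto that of $\Pi_j$, and it is bounded below there by $2/3$. We apply Lemma 1(b) and take the images of the Haar functions, as in Section 2. This gives the required basis.

*Proof of* (4.3). Put $a_j=\|\Pi_jf\|_p$, which is a bounded sequence. The left side of (4.3) is equivalent to $a_j=O(2^{-js})$. If it holds, then (4.7) with $N>s$ gives

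$$\|(I-T_l)f\|_p\le C\sum_j\min(1,2^{-N(l-j)})\,a_j=O(2^{-ls}).$$

Conversely, suppose that $\|(I-T_l)f\|_p=O(2^{-ls})$. For $j\ge m\ge1$,

$$\Pi_jf=\Pi_j(I-T_{j-m})f+\sum_k(\Pi_jT_{j-m}\Pi_k)\,\Pi_kf .$$

For $k\ne j$ we have $\Pi_jT_{j-m}\Pi_k=-\Pi_j(I-T_{j-m})\Pi_k$. By (4.7) and its adjoint, the norm of $\Pi_jT_{j-m}\Pi_k$ on $L^p$ is therefore at most

$$C2^{-N\max(m,\,|j-k|-m)}\le C2^{-N(m+|j-k|)/3}.$$

Take $N=3s+3$ and put $\Lambda_t=\sup_j\min(2^{js},t)\,a_j$, which is finite. We obtain

$$\Lambda_t\le C_m+C2^{-m}\Lambda_t,$$

where $C_m$ does not depend on $t$, and $C$ depends on neither $m$ nor $t$. Choose $m$ so that $C2^{-m}\le1/2$, and let $t\to\infty$. Then $a_j=O(2^{-js})$, which proves Theorem 4. $\square$

## References

[1] Auscher, P. and Hytönen, T. (2013). Orthonormal bases of regular wavelets in spaces of homogeneous type, *Appl. Comput. Harmon. Anal.*, **34**, 266–296.

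[2] Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax, *Z. Wahrsch. Verw. Gebiete*, **47**, 119–137.

[3] Christ, M. (1990). A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral, *Colloq. Math.*, **60/61**, 601–628.

[4] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.*, **1**, 54–81.

[5] Coifman, R. R. and Maggioni, M. (2006). Diffusion wavelets, *Appl. Comput. Harmon. Anal.*, **21**, 53–94.

[6] Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems, *J. Korean Statist. Soc.*, **47**, 273–296.

[7] Coulhon, T., Kerkyacharian, G. and Petrushev, P. (2012). Heat kernel generated frames in the setting of Dirichlet spaces, *J. Fourier Anal. Appl.*, **18**, 995–1066.

[8] Donoho, D. L. (1994). Smooth wavelet decompositions with blocky coefficient kernels, in *Recent Advances in Wavelet Analysis*, Academic Press, Boston, 259–308.

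[9] Dziubański, J. and Hernández, E. (1998). Band-limited wavelets with subexponential decay, *Canad. Math. Bull.*, **41**, 398–403.

[10] Hall, P. (1980). Estimating a density on the positive half line by the method of orthogonal series, *Ann. Inst. Statist. Math.*, **32**, A, 351–362.

[11] Han, B. and Michelle, M. (2020). Wavelets on intervals derived from arbitrary compactly supported biorthogonal multiwavelets, arXiv:2012.05371.

[12] Harten, A. (1996). Multiresolution representation of data: a general framework, *SIAM J. Numer. Anal.*, **33**, 1205–1256.

[13] Hytönen, T. and Kairema, A. (2012). Systems of dyadic cubes in a doubling metric space, *Colloq. Math.*, **126**, 1–33.

[14] Ibragimov, I. (2001). Estimation of analytic functions, in *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser., **36**, 359–383.

[15] Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **7**, 461–476.

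[16] Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin.

[17] Koosis, P. (1988). *The Logarithmic Integral I*, Cambridge University Press.

[18] Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press.

[19] Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.
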